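\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\req}{\mathrm{req}}

\begin{document}
\title{Efficient random graph matching with little or no degree information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efficient algorithms for matching sparse correlated Erd\H{o}s--R\'enyi graphs draw their signal from fluctuations of the vertex degrees. We study how much noise can be tolerated as this signal disappears. Consider a random graph on $n$ vertices with bounded degrees, all at least $3$ and all but $\nu=o(n)$ equal to $d$, and a relabeled copy in which a $\delta$ fraction of the edges is rewired. Put $L=\log_{d-1}n$, $L_\nu=\log_{d-1}(n/\max\{\nu,1\})$ and
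\[
\delta^*=\max\Big\{\frac{2\log L}{L},\ \frac{\log L_\nu}{L_\nu}\Big\}.
\]
For $\delta\le(1-\epsilon)\delta^*$ we give a polynomial-time algorithm that matches almost all vertices correctly. We also prove that $\delta^*$ is a sharp threshold for vertex signatures of polynomial dimension: their best signal-to-noise ratio is $n^{\Omega(1)}$ below it and $n^{o(1)}$ above it, however they are computed. Exhaustive search, in contrast, matches almost all vertices whenever $\delta=o(1)$. For random regular graphs the threshold is asymptotic to $2\log\log n/\log_{d-1}n$, and irregular vertices begin to raise it only when there are about $\sqrt n$ of them.
\end{abstract}

\section{Introduction}

Given two graphs on $n$ vertices, graph matching asks for the bijection between their vertex sets that preserves the most edges. This is an instance of the quadratic assignment problem and is hard in the worst case. The theory has therefore centered on pairs of correlated random graphs with a planted bijection.

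For Erd\H{o}s--R\'enyi graphs, Ding, Ma, Wu and Xu \cite{DMWX} showed that the degrees of the neighbors of a vertex identify it when an inverse polylogarithmic fraction of the edges differ. They noted that this signature is an early term of the iterated degree sequence, which also governs the doubly stochastic relaxation, and they asked whether larger neighborhoods do better. They do: constant noise can be tolerated \cite{MRT}, down to the correlation given by Otter's constant \cite{MWXY,GMS}, and for polylogarithmic degrees in near-quadratic time \cite{CWY}.

All of these algorithms read the tree around a vertex, and that tree is determined by the degrees of its vertices. In a regular graph all iterated degree sequences coincide, and the matrix with all entries $1/n$ solves the doubly stochastic relaxation with zero error. Whether noisy regular graphs can be matched efficiently was posed as an open problem in \cite{PSSZ} and \cite{Gan}. We address this problem together with its quantitative form: how does the tolerable noise depend on the amount of degree information?

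\subsection{Correlated configuration model}

\begin{definition}
Fix integers $3\le d\le d_{\max}$. Each vertex $v\in[n]$ carries $d_v\in[3,d_{\max}]$ half-edges, and their total number $N=2M$ is even. A vertex is \emph{regular} if $d_v=d$. The number of irregular vertices is $\nu=o(n)$.

Let $\sA$ be a uniformly random pairing of all half-edges. Cut $\delta M$ of its pairs, chosen uniformly at random, and let $\sK$ be the set of remaining pairs. Let $\sB$ consist of $\sK$ and a uniformly random pairing of the freed half-edges. We observe the multigraph $A$ of $\sA$, and the multigraph $B$ of $\sB$ with its vertices relabeled by an independent uniform permutation $\pi^*$.
\end{definition}

Given $\sK$, the pairings $\sA$ and $\sB$ are independent uniform completions of it. Throughout,
\begin{equation}\label{eq:star}
s=1-\delta,\quad b=d-1,\quad L=\log_b n,\quad L_\nu=\log_b\frac{n}{\max\{\nu,1\}},\quad
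\delta^*=\max\Big\{\frac{2\log L}{L},\frac{\log L_\nu}{L_\nu}\Big\}.
\end{equation}
About $\delta^dn$ vertices lose all their edges, so we aim to match all but $o(n)$ vertices. The quadratic assignment solution misplaces at most $8\delta M+o(n)$ vertices (Lemma~\ref{lmm:asym}). Hence there is no statistical obstacle when $\delta=o(1)$.

\subsection{Main Results}

\begin{theorem}\label{thm:alg}
Fix $\epsilon\in(0,1)$ and let $\delta\le(1-\epsilon)\delta^*$. Then Algorithm~\ref{alg:main} runs in time $n^{O(1/\epsilon)}$ and, with high probability, outputs a permutation that agrees with $\pi^*$ on $n-o(n)$ vertices.
\end{theorem}

The second result concerns signature-based methods in the sense of \cite{DMWX}. Each vertex receives a vector computed from its own graph, and vertices are compared through these vectors.

\begin{definition}
A \emph{score of dimension $R$} is a matrix $X(A,B)=\Phi(A)\Psi(B)^\top$, where $\Phi$ and $\Psi$ are arbitrary maps from multigraphs to $\mathbb R^{n\times R}$, such that $\|X(A,B)\|_F\le n$ for all $A,B$. Its \emph{contrast} is $\E\big[\frac1n\sum_iX_{i\pi^*(i)}\big]$.
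\end{definition}

The entries of a score have root mean square at most one, so the contrast is a signal-to-noise ratio. The all-ones matrix has contrast $1$. The true permutation matrix, scaled to norm $n$, would have the largest possible contrast $\sqrt n$.

\begin{theorem}\label{thm:score}
Fix $\epsilon>0$.
\begin{itemize}
\item[(a)] If $\delta\le(1-\epsilon)\delta^*$, then for large $n$ some score of dimension at most $n$ has contrast at least $n^{\epsilon/25}$.
\item[(b)] If $\delta\ge(1+\epsilon)\delta^*$, then every score of dimension at most $\exp((\log n)^{1+\epsilon/2})$ has contrast at most $n^{o(1)}$.
\end{itemize}
\end{theorem}

For example, suppose that each vertex $i$ of $A$ is described by $(\log n)^{1+\epsilon/2}$ bits, and that $\hat\pi(i)$ is any function of this description and the whole of $B$. Then $X_{ik}=\sqrt n\,\one\{\hat\pi(i)=k\}$ is a score covered by (b). So at most $n^{1/2+o(1)}$ vertices are matched correctly in expectation.

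The threshold has three regimes.
\begin{itemize}
\item If $\nu\le\sqrt n$, which includes random regular graphs, then $\delta^*\sim2\log\log n/L$.
\item If $\nu=n^{\alpha}$ with $1/2<\alpha<1$, then $\delta^*\sim\log\log n/((1-\alpha)L)$.
\item If $\nu=\gamma n$ with $\gamma\to0$ and $\gamma=n^{-o(1)}$, then $\delta^*\sim\log\log(1/\gamma)/\log_b(1/\gamma)$.
\end{itemize}
The last case allows $\gamma$ to vanish arbitrarily slowly. By a diagonal argument, a small constant fraction $\gamma$ of irregular vertices therefore makes a constant noise level tolerable in polynomial time. The error fraction and the failure probability then tend to zero with $\gamma$.

Theorem~\ref{thm:score}(b) is unconditional, but it is not a lower bound against all polynomial-time algorithms. Algorithm~\ref{alg:main} is not itself a score, although the score in (a) is built from the same subgraph counts. We take the agreement of the thresholds as evidence that $\delta^*$ is the limit of polynomial time.

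\subsection{Key algorithmic ideas and techniques for analysis}

The algorithm starts from \emph{terminals}, which are vertices whose class can be recognized in both graphs. If irregular vertices are plentiful, they are the terminals. Otherwise we guess the correspondence on a subgraph that has about $\log^2n$ vertices but only $n^{o(1)}$ copies. The signature of a vertex lists the caterpillars centered there whose legs end at terminals. Almost all the information lies in the \emph{lengths} of the segments. We let these vary while pinning their partial sums. This keeps nearly all of their entropy, which gives the sharp constant, and it keeps every part of the caterpillar balanced, so that first and second moments suffice.

For the lower bound, rewiring damps polynomials of degree $k$ by $s^k$. A regular leaf can be eliminated from any subgraph count, so invariant polynomials of low degree are scarce. The min--max principle then bounds the canonical correlations between the two graphs.

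This is not enough when $\nu>\sqrt n$. Global counts of small trees can then be strongly correlated, although they say nothing about where a vertex is. We therefore apply the score to $r$ vertices at once. The contrast is raised to the power $r$, while the global counts are paid for only once. A suitable $r$ exists as soon as $\delta$ exceeds $\delta^*$ by a constant factor.

\subsection{Further Related Work}

\paragraph{Regular graphs}
Without noise, distance sequences label a random regular graph of fixed degree \cite{Bol}; see \cite{IMM} for growing degrees. Those sequences use neighborhoods with about $\sqrt n$ vertices, which our noise alters. We know of no earlier polynomial-time guarantee in the present model at inverse polylogarithmic noise. Rewiring noise is also used in \cite{KY,Yu}, for the different problem of detecting lifts. Lemma~\ref{lmm:asym} is a version of the robust asymmetry results in \cite{KSV,OWWZ}.

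\paragraph{Subgraph counts and seeds}
Matching through a large family of individually rare subgraphs is due to Barak et al.\ \cite{BCLSS}. Weighing the size of the family against the decay of correlation is the principle behind \cite{MWXY}. Comparing distances to seeds appears in \cite{MX}, and guessing seeds by enumeration in \cite{MX,DL}.

\paragraph{Lower bounds}
Sums of $s^{2e(H)}$ over unlabeled graphs $H$ govern correlation testing for trees \cite{GMS} and the low-degree bound of \cite{DDL}. The restriction to admissible graphs is taken from \cite{DDL}. Diaconis and Holmes \cite{DH} used the representation theory of Section~\ref{sec:spectral} to analyze random switchings.

\subsection{Notation and Organization}

Constants $C$ may depend on $d$, $d_{\max}$ and $\epsilon$, and may change from line to line. We write $(x)_j=x(x-1)\cdots(x-j+1)$. A \emph{pairing} is a set of disjoint pairs of half-edges, identified with the multigraph it spans. Two pairings are \emph{compatible} if their union is a pairing.

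A \emph{copy} of a graph $H$ is an injection $V(H)\to[n]$ together with a choice of distinct half-edges for the edge ends at each vertex. It determines a pairing, and it \emph{occurs} in $\sA$ if this pairing is contained in $\sA$. The occurring copies can be read from $A$. Sums over copies include those that do not occur.

Section~\ref{sec:warm} derives \eqref{eq:star} informally. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:pf} proves both theorems. Appendix~\ref{app} contains two auxiliary lemmas.

\section{Warm-up: Where the threshold comes from}\label{sec:warm}

This section is heuristic and is not used in the proofs. Suppose the terminals form $\sigma$ classes of size $u$. A path needs about $\lambda=\log_b(n/u)$ edges to reach a given class, so a tree with $t$ terminal leaves needs about $\lambda t$ edges. Such a tree has about $2t$ segments. Varying their lengths and the classes of the leaves gives roughly $(\sigma\lambda^2)^t$ types.

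Suppose each type occurs at a given vertex with probability $p$. A true pair then shares about $(\sigma\lambda^2)^tps^{\lambda t}$ types, and a fake pair about $(\sigma\lambda^2)^tp^2$. Tune the total length so that the first number is near one. The second becomes $(\sigma\lambda^2s^{2\lambda})^{-t}$, so we need
\[
\sigma\lambda^2s^{2\lambda}\gg1 .
\]
Irregular vertices give $\sigma=1$ and $\lambda=L_\nu$, and the condition reads $\delta<\log L_\nu/L_\nu$. Alternatively, a subgraph with $\kappa$ independent cycles can have about $\kappa L$ vertices and only $L^{O(\kappa)}$ copies. In polynomial time we can thus guess $\sigma=L^{2-o(1)}$ seeds. With $\lambda=L$ the condition reads $\delta<2\log L/L$.

\section{Matching algorithm for the correlated configuration model}\label{sec:alg}

From here through Section~\ref{sec:lemmas} we assume $\delta\le(1-\epsilon)\delta^*$.

\subsection{Preliminary definitions}

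\paragraph{Case I: $\delta^*=\log L_\nu/L_\nu$.} Here $\nu\ge\sqrt n$. The terminals are the irregular vertices. They form $\sigma=1$ class of size $u=\nu$.

\paragraph{Case II: otherwise.} Here $\nu\le n^{0.6}$ for large $n$. Let $\kappa=\lceil\log n/(\log\log n)^{3/2}\rceil$, and let $a$ be the least integer with $(sb)^a\ge n^{1/3}(\log n)^{100}$. Take the prism on $2\kappa$ vertices, that is, the Cartesian product of a $\kappa$-cycle and an edge. Replace each of its $3\kappa$ edges by a path of length $a$, and call the result $\Theta$. A \emph{frame} is a copy of $\Theta$ on regular vertices.

Given a frame, the terminals are its $\sigma=3\kappa(a-1)\sim\kappa L$ vertices of degree two. Each is a class of size $u=1$, named by the corresponding vertex of $\Theta$.

\medskip
In both cases a vertex is \emph{free} if it is regular and not on the frame, and $n_0$ is the number of free vertices. Set
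\[
Q=n/u,\qquad\lambda=\log_bQ\to\infty,\qquad w=\lceil\lambda/\log\lambda\rceil .
\]
For any $\ell\sim\lambda$, the definitions and the bound on $\delta$ give
\begin{equation}\label{eq:facts}
\sigma w^2s^{2\ell}\ge\lambda^{2\epsilon-o(1)},\qquad\sigma w^2\le\lambda^4,\qquad s^{-\ell}\le\lambda^3,\qquad\frac{N}{n_0d}=1+o(1/\lambda).
\end{equation}

\subsection{Caterpillars}

The construction has two parameters: $\theta\in\{s,1\}$ and an integer $q\asymp\log n/\log\lambda$. Define the real number $\ell\sim\lambda$ and the ratio $f$ by
\begin{equation}\label{eq:ell}
\sigma w^2(\theta b)^\ell=Q\log\lambda,\qquad f=\frac{Q}{(b/\theta)^\ell}=\frac{\sigma w^2\theta^{2\ell}}{\log\lambda}\ge\lambda^\epsilon .
\end{equation}

An \emph{arm} is a rooted tree with branch vertices $v_1,\dots,v_q$. It consists of the following paths, called \emph{segments}.
\begin{center}
\begin{tabular}{lll}
segment & joins & nominal length\\\hline
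$P_0$ & the root to $v_1$ & $0.2\ell+2w$\\
side leg $P_{2j-1}$, $1\le j\le q$ & $v_j$ to a leaf & $0.9\ell$\\
spine segment $P_{2j}$, $1\le j<q$ & $v_j$ to $v_{j+1}$ & $0.1\ell$\\
final leg $P_{2q}$ & $v_q$ to a leaf & $0.9\ell$
\end{tabular}
\end{center}
The total length of $P_0,\dots,P_i$ is the integer part of their total nominal length plus an offset $z_i$. Here $z_0,\dots,z_{2q-1}\in\{0,\dots,w-1\}$ are arbitrary and $z_{2q}=0$.

Join two arms at their roots, which become the \emph{center}. The resulting tree has $t=2q+2$ leaves and $m=t\ell+O(w)$ edges. The number $m$ is the same for all $w^{4q}$ length vectors. A \emph{caterpillar} is a copy of such a tree whose leaves are terminals, whose other vertices are free, and which uses no half-edge of the frame. Its \emph{type} is its length vector together with the classes of its leaves.

We will use the bounds $m=O(\log^2n)$, $t^2=o(\sigma u)$ and $(C\log\lambda)^t=n^{o(1)}$, and three properties.
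\begin{itemize}
\item[(P1)] The length of any run of consecutive segments of an arm is within $w$ of its nominal length.
\item[(P2)] For a uniform length vector, each segment other than a final leg has, given the earlier ones, a length that is uniform on $w$ values.
\item[(P3)] From any vertex of a caterpillar there are $O(1)$ paths of any given length at most $\ell$. There are also only $O(1)$ paths of length at most $\ell$ that end at a leaf or a branch vertex.
\end{itemize}

Number the branch vertices $1,\dots,2q$ from one end of the spine to the other, and let $y_j$ be the length of the side leg at $j$. A length vector is \emph{rigid} if every monotone injection $j\mapsto j^*$ that is defined on at least $q$ indices and satisfies $y_j=y_{j^*}$ has at least two fixed points.

There are at most $2\cdot16^q$ monotone injections. One with at most one fixed point determines at least $(q-1)/2$ leg lengths from earlier ones. By (P2), the fraction of length vectors that are not rigid is at most $2\cdot16^qw^{-(q-1)/2}=o(1)$.

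\subsection{Matching via caterpillars}

\begin{algorithm}[h]
\caption{Graph matching via caterpillars}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Multigraphs $A$ and $B$, and parameters $\delta,\epsilon$.
\STATE Set $\theta=s$ and $q=\lceil4\log n/(\epsilon\log\lambda)\rceil$.
\FOR{each frame occurring in $A$ and each frame occurring in $B$ (a single pass in Case I)}
\STATE List the caterpillars with rigid length vectors that occur in $A$ and in $B$.
\STATE Let $\cS$ be the set of pairs $(i,k)$ such that $i$ in $A$ and $k$ in $B$ are centers of listed caterpillars of the same type.
\STATE Keep the pairs that share no coordinate with another pair of $\cS$, and extend them arbitrarily to a candidate permutation.
\ENDFOR
\STATE {\bfseries Output:} The candidate that maps the most adjacent pairs of $A$ to adjacent pairs of $B$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Time complexity]
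Copies are listed by extending partial copies one edge at a time. Build $\Theta$ rung by rung. A partial frame with $h$ branch vertices and $j$ complete paths then has $3h-2j=O(1)$. Its expected number of occurrences is at most $C^{h+1}n^{h-j}b^{a(j+1)}=n^{O(1)}$.

There are $w^{4q}=n^{O(1/\epsilon)}$ length vectors, and rigidity can be checked in time $n^{o(1)}$. Build a caterpillar in the order of its segments. Given the frame, a partial caterpillar with $j$ complete legs occurs at most $nC^tb^{(j+2)\ell}(\sigma/Q)^j=n^{O(1/\epsilon)}$ times in expectation, because $b^\ell\le Q$. So the expected running time is $n^{O(1/\epsilon)}$. We stop the algorithm after $n$ times this bound.
\end{remark}

\section{Analysis}\label{sec:pf}

We identify the vertices of $B$ with those of $\sB$. Three counting lemmas, proved in Section~\ref{sec:lemmas}, underlie the positive results.

\begin{lemma}[Frames]\label{lmm:frame}
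In Case II let $Z_\theta=\sum_{F'}(\theta/N)^{|F'|}$, summed over all frames. Then $1\le Z_s\le Z_1\le n^{o(1)}$. For every pairing $F$ with $O(\log^2n)$ pairs and girth greater than $2a$,
\[
\sum_{F'}(\theta/N)^{|F'\setminus F|}\le(1+o(1))Z_\theta .
\]
\end{lemma}

In the next two lemmas a frame is fixed in Case II, and $T$ is any caterpillar.

\begin{lemma}[True pairs]\label{lmm:true}
Let $\mu$ be $(\theta/N)^m$ times the number of caterpillars with a given free center. Then $n^{-o(1)}\le\mu\le n^{o(1)}$. Summing over the caterpillars $T'$ that are compatible with $T$ and have the same center,
\[
\sum_{T'}(\theta/N)^{|T'\setminus T|}\le(1+o(1))\mu .
\]
\end{lemma}

\begin{lemma}[Fake pairs]\label{lmm:fake}
Give each caterpillar $T'$ of the same type as $T$ the weight $(\theta N)^{-|T'\setminus T|}$.
\begin{itemize}
\item[(a)] The total weight is at most $n^{o(1)}(n^{0.2}+nf^{-2q})$.
\item[(b)] If $T$ is rigid and $f^q\ge n^4$, then the $T'$ whose center differs from that of $T$ have total weight at most $n^{-0.09+o(1)}$.
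\end{itemize}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:alg}}

In Case II, first condition on a fixed frame occurring in $\sK$, and consider the pass that uses it in both graphs. Lemma~\ref{lmm:prob} remains valid under this conditioning.

For a free vertex $i$, let $U_i$ count the caterpillars centered at $i$ that occur in $\sK$. Lemmas~\ref{lmm:prob} and~\ref{lmm:true} give $\E U_i\sim\mu$ and $\E U_i^2\le(1+o(1))\mu^2$. Hence $U_i/\mu\to1$ in probability. Caterpillars that are not rigid contribute $o(\mu)$ to the mean. So $\P\{(i,i)\in\cS\}=1-o(1)$, and with high probability $\cS$ contains $n-o(n)$ true pairs.

Our choice of $q$ gives $f^q\ge n^4$. By Lemmas~\ref{lmm:prob} and~\ref{lmm:fake}(b), the expected number of fake pairs in $\cS$ is at most
\[
O(m)\sum_T(s/N)^m\sum_{T'}(sN)^{-|T'\setminus T|}\le O(m)\,n\mu\,n^{-0.09+o(1)}=o(n).
\]
Here $T$ is rigid, and $T'$ has the same type and a different center. Thus with high probability the candidate is correct on $n-o(n)$ vertices. This settles Case I.

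In Case II, Lemma~\ref{lmm:frame} and Chebyshev's inequality show that $(1+o(1))Z_s$ frames occur in $\sK$ with high probability. The expected number of them whose pass fails is $o(Z_s)$. So with high probability some candidate is correct on $n-o(n)$ vertices. Since $\delta=o(1)$, it preserves all but $o(n)$ adjacent pairs, and so does the output. Lemma~\ref{lmm:asym} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:score}(a)}

Take $\theta=1$, $q=\lceil\log n/(4\log(\sigma w^2))\rceil$ and $\eta=\epsilon/200$. There are at most $n^{1/2+o(1)}$ types, and $f^{2q}=n^{1/2+o(1)}$.

For a frame occurring in $A$, form the matrix whose entry in row $i$ and column $\tau$ counts the occurring caterpillars of type $\tau$ centered at $i$. Set to zero every row with sum above $n^\eta$ and every column with sum above $n^{1/2+\eta}$. The result has operator norm at most $n^{1/4+\eta}$ and Frobenius norm at most $n^{1/2+\eta}$. Let $\Phi(A)$ be the sum of these matrices over the frames, or zero if more than $n^\eta$ frames occur. In Case I there is a single matrix. Then $X=n^{1/4-4\eta}\Phi(A)\Phi(B)^\top$ is a score.

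Condition on a frame $F$ and a caterpillar $T$ occurring in $\sK$. The rest of $\sA$ is then uniform. By Lemma~\ref{lmm:true}, the row of $T$ has expected sum at most $n^{o(1)}$. By Lemma~\ref{lmm:fake}(a), its column has expected sum at most $n^{1/2+o(1)}$. The girth of $F\cup T$ exceeds $2a$, so by Lemma~\ref{lmm:frame} the expected number of frames is at most $n^{o(1)}$. The same holds for $\sB$. Hence $(F,T)$ survives all truncations with probability $1-o(1)$.

The expected number of pairs $(F,T)$ occurring in $\sK$ is at least $n^{1-o(1)}s^m$. All entries of $\Phi$ are nonnegative integers, so the contrast is at least $n^{1/4-4\eta-o(1)}s^m$. By \eqref{eq:facts}, $s^{2\ell}\ge(\sigma w^2)^{\epsilon/4-1}$, and therefore $s^m\ge n^{\epsilon/16-1/4-o(1)}$. Finally $\epsilon/16-4\eta>\epsilon/25$. \qed

\subsection{Proof of Lemmas~\ref{lmm:frame}, \ref{lmm:true} and \ref{lmm:fake}}\label{sec:lemmas}

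\begin{proof}[Proof of Lemma~\ref{lmm:frame}]
Counting vertices and half-edges gives $Z_\theta=e^{O(\kappa)}n^{-\kappa}(\theta b)^{3\kappa a}$. This lies between $1$ and $(\log n)^{O(\kappa)}=n^{o(1)}$.

It remains to show that $\E(N/\theta)^{|F\cap F'|}\le1+o(1)$ for a uniform frame $F'$. At the cost of a factor $1+o(1)$, let the vertices of $\Theta$ choose their images and half-edges independently. Describe a component of $F\cap F'$ by a connected subgraph of $\Theta$ and its embedding in $F$. If it has $e$ edges, its \emph{weight} is $(N/\theta)^e$ times the probability that $F'$ extends this embedding. Distinct components involve distinct vertices. So the expectation is at most $\exp(S)$, where $S$ is the total weight of all descriptions.

Suppose a component has $v$ vertices and contains $h$ branch vertices and $j$ complete paths of $\Theta$. Its weight is at most $C^{h+1}n^{e-v}(\theta b)^{-e}$. For $h\le1$ this is $O(1/n)$. For $h\ge2$ we have $e-v=j-h$, $e\ge aj$ and $h-1\le j\le3h/2$. The weight is then at most $C^{h+1}(\log n)^{-100(h-1)}$.

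Up to $C^{h+1}$ choices, the subgraph is determined by its branch vertices and loose ends, of which there are at most $4h+2$. By the girth assumption, their images determine the embedding. So there are at most $(\log n)^{17h+9}$ descriptions for each $h$, and $S=o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:true}]
Generate $T'$ with the given center by independent uniform choices. Choose a length vector and two half-edges at the center. For every other inner vertex choose a free vertex and an ordered tuple of its half-edges. For every leaf choose an available half-edge at a terminal; the number of these is of order $\sigma u$. The chosen vertices are distinct with probability $1-o(1)$. Counting the choices and using \eqref{eq:facts} and \eqref{eq:ell},
\[
\mu=e^{O(t)}w^{4q}(\theta b)^m(\sigma/Q)^t=e^{O(t+w)}(\log\lambda)^t .
\]
This proves the first claim. For the second, we show that $(N/\theta)^{|T\cap T'|}$ has expectation at most $1+o(1)$ on the event that $T'$ is a caterpillar compatible with $T$.

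Describe each component of $T\cap T'$ by its image in $T$ and by the place of each of its paths in the segments of $T'$. The \emph{central} component is the one containing the center; it may have no edges. The weight of a description with $e$ edges is the product of three factors:
\begin{itemize}
\item $(N/\theta)^e$;
\item the probability that its vertices make the prescribed choices;
\item $1/w$ for each whole spine segment or side leg that it contains, since this prescribes a length.
\end{itemize}
By independence and (P2), the expectation is at most $S_0\exp(S)$, where $S_0$ and $S$ are the total weights of the central and the noncentral descriptions.

Suppose a noncentral component contains $p$ branch vertices and $i$ leaves of $T'$. Its other $e+1-i$ vertices, those that are not leaves of $T'$, satisfy $\prod_v(d)_{\deg v}\ge d^{e+1-i}b^{e-1}2^{-p}$. So the first two factors contribute at most
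\begin{equation}\label{eq:wt}
C^{p+1}n^{-1}(Q/\sigma)^i(\theta b)^{-e}.
\end{equation}
For the part of the central component in one arm, the same bound holds without $n^{-1}$.

\emph{Central parts with a branch vertex.} Consider such a part in one arm. Suppose that $j$ of its $p$ side legs are not wholly contained in it. Let $\iota\in\{0,1\}$ indicate whether it contains the whole final leg. Then $i=p-j+\iota$. Its whole segments form at most $j+1$ runs, so (P1) gives
\[
e\ge(p-j+0.1j+0.1+0.9\iota)\ell+(1-j)w .
\]
Embed the part in $T$ segment by segment. By (P3), each step has $O(\lambda)$ choices. A whole leg has only $O(1)$ choices, because it ends at a leaf of $T$. The same is true of a spine segment that ends at a vertex of degree three in the component. At most $2j+3$ steps are of neither kind, so there are at most $C^p\lambda^{2j+3}$ descriptions. Each prescribes at least $2(p-j)-1$ lengths. By \eqref{eq:ell}, their total weight is at most
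\begin{equation}\label{eq:half}
\Big(\frac{C}{\log\lambda}\Big)^{p-j}\Big(C\lambda^2(\theta b)^{w-0.1\ell}\Big)^{j}\lambda^6(\theta b)^{-w}.
\end{equation}
The sum of \eqref{eq:half} over $p$, $j$ and $\iota$ is $o(1)$.

\emph{Central parts without a branch vertex.} Follow an arm of $T'$ from the center. Whenever it leaves a vertex by a half-edge of $T$, compatibility forces it to use the corresponding edge of $T$. This multiplies the weight by $N/(\theta n_0d)=1+o(1)$. The part ends at the first exit half-edge that is not in $T$, and we include this requirement in its description.

The central components of this kind therefore have total weight at most $\E(1+o(1))^{J_1+J_2}$. Here $J_1,J_2\le0.3\ell$ are the numbers of steps for which two random nonbacktracking walks follow $T$. Since $\P\{J_i\ge j\}\le C2^{-j}$, the total is $1+o(1)$. With \eqref{eq:half}, this gives $S_0\le1+o(1)$.

\emph{Noncentral components.} If $p\ge1$, the count leading to \eqref{eq:half} applies with three changes. The first branch vertex and its image are chosen in $O(mt)$ ways, the factor $n^{-1}$ is present, and the bound on $e$ drops by $0.2\ell+2w$. The total is at most $n^{-0.8+o(1)}$.

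If $p=i=0$, there are $O(m^3)$ descriptions, each of weight $O(1/n)$. If $p=0$ and $i=1$, there are $O(t^2)$ descriptions for each $e$. By \eqref{eq:wt} their total weight is $O(t^2/(\sigma u))=o(1)$. Hence $S=o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:fake}]
Consider the components of $T\cap T'$ with at least one edge. Call one a \emph{stub} if it contains a leaf of $T'$ but no branch vertex of $T'$, and an \emph{island} otherwise. Delete the island edges from $T'$ and split what remains at the island vertices. The resulting subtrees are the \emph{pieces}; they include the stubs. An incidence between a piece and an island is a \emph{joint}.

Let there be $k$ pieces and $I$ islands, and let $x$ leaves of $T'$ lie outside the islands. The pieces and islands form a tree, so there are $k+I-1$ joints. An island with exactly one joint contains a final leg, so there are at most two such islands. It follows that $I\le k+1$ and that there are at most $2k$ joints.

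\emph{Islands.} The joints determine the islands within the abstract tree, and they can be placed in at most $C^t(C\lambda)^{2k}$ ways. To embed an island in $T$, choose the image of one vertex and apply (P3) to each portion of a segment. Altogether there are at most
\begin{equation}\label{eq:isl}
C^t(C\lambda)^{2k}(m+1)^I
\end{equation}
choices.

\emph{Pieces.} Let a piece have $e$ edges, $p$ inner branch vertices, $j$ joints and $i$ leaves of $T'$, so that $i+j=p+2$. For each such leaf, choose its image and a stub of given length $e'\ge0$. By (P3) there are $O(u)$ choices. Then choose the remaining inner vertices and half-edges freely. Each stub edge lowers the resulting bound by a factor $b/\theta\ge2$, so the sums over $e'$ converge. The piece contributes at most
\[
C^{p+2}n^{1-i-j}u^i(b/\theta)^e=C^{p+2}u^{1-j}f^{-(p+1)}(b/\theta)^{e-(p+1)\ell}.
\]
Summing over the pieces, $\sum(j-1)=I-1$ and $\sum(p+1)=x+I-1$.

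We next bound the last factor. Regard the two segments $P_0$ as a single central path. A piece with $p\ge1$ lies in the union of $p$ side legs and $p+1$ further paths, which are spine segments, the central path or final legs. Call the piece \emph{long} if these include both the central path and a final leg. Call all other pieces \emph{ordinary}.

By (P1), an ordinary piece has $e\le(p+0.9)\ell+O(w)$, so its last factor is at most $Q^{-0.1+o(1)}$. A long piece has $p\ge q$, so there are at most two. It has $e\le(p+1.2)\ell+O(w)$ if it meets one final leg, and $e\le(p+2)\ell+O(w)$ if it meets both. Let $\Xi$ be the product of the last factors of the long pieces. Then $\Xi\le Q^{1+o(1)}$ if the long pieces contain all $2q$ branch vertices, and $\Xi\le Q^{0.2+o(1)}$ otherwise.

Combine these bounds with \eqref{eq:isl}. With $k_0$ ordinary pieces and given $k,I,x$, the total weight is at most
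\begin{equation}\label{eq:total}
n^{o(1)}\,Q^{-0.09k_0}\,f^{-(x+I-1)}\,\Xi\,V_I .
\end{equation}
Here $V_0=u$. For $I\ge1$ we may take $V_I=n^{-(I-1)/4}$ in Case I, since $u\ge\sqrt n$. In Case II we may take $V_I=1$, since $m=Q^{o(1)}$ and $I\le k+1$. The parameters take only $n^{o(1)}$ values.

If the long pieces contain all branch vertices, as they do when $I=0$, then \eqref{eq:total} is at most $n^{1+o(1)}f^{-2q}$. Otherwise it is at most $n^{0.2+o(1)}$. This proves (a).

For (b), the terms with a long piece contribute at most $n^{1+o(1)}f^{-q}\le n^{-2}$. Suppose there is no long piece, so that $I\ge1$. The center is the only vertex of degree two that splits the edges equally. A different center therefore forces $k_0\ge1$, which proves (b) in Case II.

In Case I, the terms with $I\ge2$ contribute at most $n^{-1/4+o(1)}$, and those with $x\ge t/4$ at most $n^{-2+o(1)}$. Suppose finally that $I=1$ and $x<t/4$. We show that the centers then coincide.

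The island contains more than $3t/4-2$ whole side legs of $T'$, and the spine between them. Apart from the first and the last, the corresponding branch vertices have degree three in the island. They are thus branch vertices of $T$, and the spine of $T'$ between them lies along the spine of $T$. Discard one more at each end. More than $q$ indices $j$ remain, and for each of them the side leg of $T'$ at $j$ is a side leg of $T$, say at $j^*$. The map $j\mapsto j^*$ is monotone and $y_j=y_{j^*}$.

By rigidity this map has two fixed points. The embedding of this stretch of the spine is an isometry, so it is the identity. The stretch has indices in both arms and hence contains the center.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:score}(b)}

Now let $\delta\ge(1+\epsilon)\delta^*$. Let $\cN$ be the Markov operator from $\sA$ to $\sB$. It is self-adjoint and positive semidefinite, with $\langle\varphi,\cN\varphi\rangle=\E\,(\E[\varphi(\sA)\mid\sK])^2$. The next lemma is proved in Section~\ref{sec:spectral}.

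\begin{lemma}[Damping]\label{lmm:damp}
Let $k\le\delta M/3$ and $k^2=o(M)$. Suppose $\E[\varphi(\sA)\one\{F\subset\sA\}]=0$ for every pairing $F$ with $|F|<k$. Then $\langle\varphi,\cN\varphi\rangle\le2s^k\|\varphi\|^2$.
\end{lemma}

Fix a constant $\eta>0$ that is sufficiently small in terms of $\epsilon$. Put
\[
Y=\delta^*L,\qquad\tau=\eta\delta^*,\qquad\Lambda=\tau^3e^{(2+\epsilon)Y},\qquad D=\lceil L\Lambda\rceil .
\]
Let $r$ be the least even integer with $r\ge\Lambda(\log n)^{-1-\epsilon/2}$. By \eqref{eq:star}, for large $n$,
\begin{equation}\label{eq:par}
e^Y\ge L^2,\qquad e^{\delta^*L_\nu}\ge L_\nu,\qquad1/\tau\le L_\nu\le L,\qquad L^{1+2\epsilon}\le\Lambda\le n^{o(1)}.
\end{equation}

A \emph{pattern} is a multigraph $H$ with some vertices marked as roots and with every vertex colored by an integer in $[3,d_{\max}]$. The color is the degree that the vertex must have in $A$, and color $d$ is called regular. A pattern is \emph{reduced} if every nonroot vertex has degree at least one in $H$, and at least two if it is regular.

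For connected $H$, let $e(H)$ be the number of edges, $\rho$ the number of roots, $x$ the number of irregular nonroot vertices, and $c$ the cycle rank. Define
\[
\req(H)=(1-\eta)(xL_\nu+cL)-L .
\]
The \emph{deficit} of a pattern is the sum of $(\req-e)^+$ over its components. A pattern is \emph{admissible} if it has fewer than $D$ edges and deficit at most $L$. Marking more vertices as roots cannot increase the deficit.

\begin{lemma}\label{lmm:count}
Let $0<\beta\le1$. Consider the connected reduced patterns with given $x,\rho,c$, up to isomorphism, other than a single root or a cycle of regular nonroot vertices. They satisfy
\[
\sum_He^{-\beta e(H)}\le C^{x+\rho+c}\,c^c\,\beta^{3-2x-2\rho-3c}.
\]
\end{lemma}

\begin{proof}
Suppress the regular nonroot vertices of degree two. Counting degrees shows that the resulting kernel has $v\le2(x+\rho+c)-2$ vertices. It therefore has $v-1+c\le2x+2\rho+3c-3$ edges. A kernel is a colored and marked tree with $c$ extra edges. So there are at most $C^v\binom{v^2+c}{c}\le C^{v+c}c^c$ kernels. The sum over the length of each kernel edge is at most $1/\beta$.
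\end{proof}

\begin{lemma}\label{lmm:good}
Let $\cG$ be the event that every subgraph of $A$ with fewer than $D$ edges is admissible. Then $\P(\cG^c)\le1/n$ for large $n$.
\end{lemma}

\begin{proof}
Take a violating subgraph without roots. Discard its components of zero deficit, and repeatedly remove regular leaves. The deficit does not decrease. Each remaining component is reduced and has $e<\req$, which forces $x+c\ge2$.

A pairing with $e<D$ pairs occurs with probability at most $2N^{-e}$. For a connected pattern, the number of copies times $N^{-e}$ is at most $C^{x+c}n^{1-c}b^{e-xL_\nu}$. Multiplying by $b^{\req-e}$ gives $C^{x+c}b^{-\eta(xL_\nu+cL)}$. By Lemma~\ref{lmm:count} with $\beta=\eta/2$, at most $C^{x+c}D^ce^{\eta(xL_\nu+cL)/2}$ patterns are involved. A union bound now gives $\P(\cG^c)\le2b^{-L}\sum_{j\ge1}S^j$, where
\[
S\le\sum_{x+c\ge2}\big(Ce^{-\eta L_\nu/6}\big)^x\big(CDe^{-\eta L/6}\big)^c=o(1).\qedhere
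\]
\end{proof}

An \emph{$r$-pattern} is a pattern together with a surjection from $[r]$ onto its roots.

\begin{lemma}\label{lmm:sum}
The sum of $s^{2e(H)}$ over the admissible reduced $r$-patterns is at most $n^{o(r)}$.
\end{lemma}

\begin{proof}
Let $\gamma=2+2\epsilon-\eta$. For connected $H$ put $W(H)=\exp(-\tau e(H)-\gamma\delta^*\req(H)^+)$. Since $s^2\le e^{-\tau-\gamma\delta^*}$, an admissible pattern has $s^{2e(H)}$ at most $e^{\gamma Y}=n^{o(1)}$ times the product of $W$ over its components. Admissibility also gives $c\le2\Lambda$ in each component.

We sum $W$ over the connected patterns with given $\rho$, using Lemma~\ref{lmm:count} with $\beta=\tau$. By \eqref{eq:par}, $C\tau^{-2}\le e^{(2+\eta)\delta^*L_\nu}$. Also $\gamma\,\req^+\ge\gamma'\req$ for every $\gamma'\in[0,\gamma]$. We omit the common factor $(C\tau^{-2})^\rho$.

For $c=0$, take $\gamma'=(2+2\eta)/(1-\eta)$. The sum is at most
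\[
\tau^3e^{\gamma'Y}\sum_{x\ge0}e^{-\eta\delta^*L_\nu x}\le2\tau^3e^{(2+\epsilon/4)Y}.
\]
For $c\ge1$, we have $c^c\tau^{3-3c}\le4^ce^{(2+\epsilon)Y(c-1)}$. Take $\gamma'=(2+\epsilon+2\eta)/(1-\eta)$. The sum is at most
\[
e^{(\gamma'-2-\epsilon)Y}\sum_{x\ge0,\,c\ge1}e^{-\eta\delta^*L_\nu x}\big(Ce^{-2\eta Y}\big)^c\le e^{\epsilon Y/4}.
\]
The patterns excluded from Lemma~\ref{lmm:count} contribute at most $1/\tau+O(1)$, and $1/\tau\le L\le\tau^3e^{2Y}$. So the total for given $\rho$ is at most $(C\tau^{-2})^\rho G$, where $G=5\Lambda e^{-3\epsilon Y/4}$.

The components with roots, together with the map from $[r]$, thus contribute at most $(CrG\tau^{-2})^r=n^{o(r)}$. A component without roots has $W\le e^{-\tau}$. Hence $-\log(1-W)\le(1+\log(2/\tau))W\le YW$. All multisets of such components contribute
\[
\prod_H(1-W(H))^{-1}\le e^{YG}\le\exp\big(\Lambda e^{-\epsilon Y/2}\big)\le\exp\big(r(\log n)^{1+\epsilon/2}L^{-\epsilon}\big)=n^{o(r)}.\qedhere
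\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}(b)]
Consider functions of $(\sA,\mathbf i)$, where $\mathbf i$ is uniform on $[n]^r$, and let $\cN$ act on the first coordinate. Let $\mathcal V$ be the subspace of functions that vanish outside $\cG$ and depend only on the isomorphism class of the rooted multigraph $(A,\mathbf i)$. Let $\zeta_1\ge\zeta_2\ge\dots\ge0$ be the eigenvalues of the compression of $\cN$ to $\mathcal V$.

\emph{Step 1: Eliminating regular leaves.} For an $r$-pattern $H$, let $\chi_H(\sA,\mathbf i)$ count the occurring copies of $H$ that respect colors and send the roots to $\mathbf i$. We claim that $\chi_H$ is a linear combination of counts of reduced $r$-patterns with at most $e(H)$ edges.

Removing an isolated nonroot vertex changes $\chi_H$ only by a constant factor. Suppose instead that $H$ has a regular nonroot leaf with neighbor $v$, and let $H^-$ be $H$ without this leaf. In every copy of $H^-$, the image of $v$ has the same number of unused half-edges. Each of them leads to a new regular vertex, a new irregular vertex, or a vertex of the copy. The first possibility is counted by $\chi_H$. This expresses $\chi_H$ through patterns with fewer vertices, or with equally many vertices and fewer regular ones. The claim follows by induction.

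\emph{Step 2: Eigenvalues.} Let $k\le D$. Suppose $\varphi\in\mathcal V$ is orthogonal to $\chi_H$ for all admissible reduced $H$ with $e(H)<k$. The counts of the other reduced patterns with fewer than $k$ edges vanish on $\cG$. By Step 1, $\varphi$ is therefore orthogonal to every $\chi_H$ with $e(H)<k$.

Averaging $\one\{F\subset\sA,\ \mathbf i=\mathbf i_0\}$ over relabelings of vertices and half-edges gives a multiple of some $\chi_H$ with $e(H)=|F|$. So each $\varphi(\cdot,\mathbf i_0)$ satisfies the hypothesis of Lemma~\ref{lmm:damp}, and $\langle\varphi,\cN\varphi\rangle\le2s^k\|\varphi\|^2$.

List the admissible reduced $r$-patterns $H_1,H_2,\dots$ by increasing number of edges. The min--max principle gives $\zeta_j\le2s^{e(H_j)}$, and $\zeta_j\le2s^D$ past the end of the list. If $R$ is the dimension of the score, then $R^r\le e^{2\Lambda}\le s^{-2D}$. By Lemma~\ref{lmm:sum},
\begin{equation}\label{eq:eig}
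\sum_{j\le R^r}\zeta_j^2\le n^{o(r)}.
\end{equation}

\emph{Step 3: Taking the $r$th power.} Let $\bar\Phi(\sA)_i$ be the average of the row $\Phi(gA)_{g(i)}$ over the degree-preserving permutations $g$ of $[n]$. Define $\bar\Psi(\sB)$ in the same way, averaging over all permutations. Both maps are equivariant, and $\|\bar\Phi\bar\Psi^\top\|_F\le n$ for all inputs by convexity. The contrast equals $\E Z$, where $Z=\frac1n\operatorname{tr}(\bar\Phi(\sA)\bar\Psi(\sB)^\top)$ and $|Z|\le\sqrt n$.

For $\alpha\in[R]^r$ let $\varphi_\alpha(\sA,\mathbf i)=\one_{\cG}\prod_{j\le r}\bar\Phi(\sA)_{i_j\alpha_j}$, and define $\psi_\alpha$ from $\bar\Psi$ likewise. These functions lie in $\mathcal V$, and
\[
\E[Z^r;\ \sA,\sB\in\cG]=\sum_\alpha\langle\varphi_\alpha,\cN\psi_\alpha\rangle .
\]
The operator $\sum_\alpha\psi_\alpha\otimes\varphi_\alpha$ has rank at most $R^r$. Its squared Hilbert--Schmidt norm is at most the mean of $(n^{-2}\|\bar\Phi\bar\Psi^\top\|_F^2)^r$ over two independent graphs, which is at most one. By von Neumann's trace inequality and \eqref{eq:eig}, the last display is at most $n^{o(r)}$. Jensen's inequality and Lemma~\ref{lmm:good} give $\E|Z|\le n^{o(1)}+2/\sqrt n$.
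\end{proof}

\subsection{Proof of Lemma~\ref{lmm:damp}}\label{sec:spectral}

Let $\mathfrak S_{2i}$ be the symmetric group on $[2i]$, and let $\mathfrak H_i$ be the stabilizer in it of the pairing $\{1,2\},\dots,\{2i-1,2i\}$. We use the branching rule and two further classical facts \cite[Sections I.7 and VII.2]{Mac}.
\begin{itemize}
\item The irreducible representations of $\mathfrak S_{2i}$ with a nonzero $\mathfrak H_i$-fixed vector are the $S^{2\xi}$, where $\xi$ is a partition of $i$ and $2\xi$ doubles each row.
\item The sum of all transpositions acts on an irreducible representation as the sum, over its boxes, of the column index minus the row index.
\end{itemize}
Give the box of $\xi$ in row $h$ and column $j$ the \emph{value} $2(j-1)-(h-1)$, and let $c(\xi)$ be the total value. The second fact says that the transpositions sum to $i+2c(\xi)$ on $S^{2\xi}$.

Order the half-edges uniformly at random, and let $\sA$ pair consecutive ones. The group $\mathfrak S_{2M}$ acts unitarily on functions of the order by permuting positions, and $\varphi$ is $\mathfrak H_M$-fixed. Assume $\|\varphi\|=1$.

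For a partition $\xi$ of $i$, let $\Pi_\xi$ project onto the $S^{2\xi}$-isotypic subspace for $\mathfrak S_{2i}$. These projections commute, and $\Pi_\xi$ commutes with $\mathfrak S_{2i}$. For partitions $\xi^j$ of $j$, the vector $v=\Pi_{\xi^i}\cdots\Pi_{\xi^M}\varphi$ is therefore $\mathfrak H_i$-fixed. By the first fact, the numbers $\|v\|^2$ are the probabilities of a random sequence $\xi^M,\xi^{M-1},\dots$. By the branching rule, each step removes one box.

Let $J_i$ be the number of boxes of $\xi^i$ outside the first row. Projecting onto the $\mathfrak S_{2i}$-fixed vectors is the same as conditioning on the last $M-i$ pairs. Hence
\[
\langle\varphi,\cN\varphi\rangle=\P\{J_{\delta M}=0\},\qquad\text{and by hypothesis}\qquad\P\{J_{M-j}=0\}=0\quad\text{for }j<k .
\]

The $i$ transpositions within pairs fix $v$. The other $2i(i-1)$ transpositions are conjugate under $\mathfrak H_i$. So each of them has Rayleigh quotient $c(\xi^i)/(i(i-1))$ at $v$. Summing over those in $\mathfrak S_{2i-2}$ shows that $c(\xi^{i-1})$ has conditional mean $(1-2/i)c(\xi^i)$. In other words, the removed box has mean value $2c(\xi^i)/i$.

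Suppose $J_i=j$ with $1\le j\le i/3$. Let $p$ be the conditional probability that $J_{i-1}=j-1$. The last box of the first row has value $2(i-j-1)$. The boxes outside the first row have values in $[-j,2j-3]$; let $c'$ be their sum. The removed value falls short of $2(i-j-1)$ on average by
\[
\frac2i\big(j(i-j-1)-c'\big)\in(0,2j].
\]
The shortfall is zero for the first row and at least $2i-4j+1$ otherwise. Therefore $0<p\le j/(i-2j)$.

Since $p>0$, if $J_M=j<k$ had positive probability, then so would $J_{M-j}=0$. Thus $J_M\ge k$ almost surely. Let $\tilde J_i$ count the elements at most $i$ in a uniform $k$-subset of $\{2k+1,\dots,M\}$. This chain moves from $j$ to $j-1$ at time $i$ with probability $j/(i-2k)\ge j/(i-2j)$. So the two processes can be coupled with $J_i\ge\tilde J_i$ for all $i\ge3k$. We conclude that
\[
\P\{J_{\delta M}=0\}\le\binom{sM}{k}\Big/\binom{M-2k}{k}\le\Big(\frac{sM}{M-2k}\Big)^k\le2s^k .
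\]
This proves the lemma. \qed

\appendix
\section{Auxiliary results}\label{app}

\begin{lemma}\label{lmm:prob}
Let $s\ge1/2$, and let $F,F'$ be pairings with at most $m=O(\log^2n)$ pairs. Then $\P\{F\subset\sA\}\sim N^{-|F|}$ and $\P\{F\subset\sK\}\sim(s/N)^{|F|}$. Moreover,
\[
\P\{F\subset\sA,\ F'\subset\sB\}\le2(m+1)(s/N)^{|F\cap F'|}N^{-|F\triangle F'|}.
\]
The same holds on the remaining half-edges, given that a fixed frame occurs in $\sK$.
\end{lemma}

\begin{proof}
The first two claims follow by revealing the pairs one at a time. Conditioning on a frame leaves the same model, with $N$ and $s$ changed by factors $1+O(\log^2n/n)$.

For the third claim, sum over $J=\sK\cap(F\cup F')$. Let $j=|F\setminus J|$ and $j'=|F'\setminus J|$, say with $j\ge j'$. Let $h\ge2j$ be the number of half-edges covered by $(F\cup F')\setminus J$. All of these must be freed. Given $J\subset\sK$, this has probability $(1+o(1))(\delta N)_h/N^h$. The two completions then contain the required pairs with probability
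\[
\prod_{i\le j}(\delta N-2i+1)^{-1}\prod_{i\le j'}(\delta N-2i+1)^{-1}.
\]
The first product cancels $j$ odd factors of $(\delta N)_h$. The second, multiplied by the first $j'$ even factors, is at most $\prod_{i\le j'}\frac{2i}{2i-1}\le m+1$. So the term for $J$ is at most
\[
(1+o(1))(m+1)(s/N)^{|J|}N^{-j-j'}\delta^{h-j-j'}.
\]

Call a pair of $F\triangle F'$ isolated if it meets no other pair of $F\cup F'$. Only common pairs and isolated pairs can lie in $J$. Also $h-j-j'$ is at least the number of isolated pairs outside $J$. In the sum over $J$, each pair of $F\triangle F'$ therefore contributes at most $(s+\delta)/N=1/N$. Each common pair contributes $s/N+1/N^2$.
\end{proof}

\begin{lemma}\label{lmm:asym}
With high probability the following holds for all $k$ and all permutations $\hat\pi$. If $\hat\pi$ maps all but $k$ adjacent pairs of $A$ to adjacent pairs of $B$, then it differs from $\pi^*$ on at most $4k+4\delta M+o(n)$ vertices.
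\end{lemma}

\begin{proof}
Let $E$ be the set of adjacent pairs of distinct vertices of $A$. With high probability, all but $o(n)$ vertices lie in at least three of these pairs. Put $g=(\pi^*)^{-1}\hat\pi$. Then $k'=|gE\setminus E|\le k+\delta M$.

Let $l(v)$ be the length of the cycle of $g$ through $v$, and put $\Delta=\sum_v(1-1/l(v))$. This is $n$ minus the number of cycles, and it is at least half the number of moved vertices. It suffices to show, for each fixed $\xi>0$, that with high probability no $g$ has $k'<\Delta/2-\xi n$.

At most $2^nn^\Delta$ permutations have a given $\Delta$. Fix one. At most $n/2$ pairs are antipodal in an even cycle of $g$. Every other pair $\{v,v'\}$ has an orbit of length at least $\max\{l(v),l(v')\}$. Hence the number of nonantipodal orbits contained in $E$ is at most
\[
\sum_{\{v,v'\}\in E}\frac12\Big(\frac1{l(v)}+\frac1{l(v')}\Big)\le|E|-\frac32\Delta+o(n).
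\]
The other nonantipodal pairs of $E$ form at most $k'$ arcs of orbits. If $k'<\Delta/2-\xi n$, then $E$ consists of antipodal pairs and $j\le|E|-\Delta-\xi n/2$ orbits or arcs.

For given $|E|$ and $j$, there are at most $2^{n+|E|}\binom{n^2}{j}\le e^{O(n)}n^j$ such sets. Each is present with probability at most $(C/n)^{|E|}$. The union bound over $g$, $|E|$ and $j$ is at most $e^{O(n)}n^{-\xi n/2}=o(1)$.
\end{proof}

\end{document}
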